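# Cluster Robust Convergence of Preconditioned Gradient Subspace Iterations for Convex Density Matrix Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum of the $k$ smallest eigenvalues of a symmetric operator is the minimum of a linear functional over the matrices $0\le D\le I$ of trace $k$. A convex functional in its place gives the reduced Hartree–Fock model or a smooth semidefinite program. In these problems eigenvalues tend to coalesce at the solution, and the known linear convergence results for gradient type methods rest on nondegeneracy assumptions. This paper shows that preconditioned gradient subspace iterations need no such assumptions inside the cluster. Suppose that the functional is convex with a Lipschitz gradient, that the eigenvalues of the gradient at the solution satisfy $\lambda_{n+1}>\lambda_k$ for the block size $n$, and that the initial error in the sum of the Ritz values is small. Then the values of the functional converge linearly, without uniqueness of the minimizer, strict complementarity or any growth condition. For the iteration with a fixed step, the dependence of the rate on the preconditioner, the nonlinearity and the gap is optimal up to an absolute constant. A weaker linear rate is proved for the whole class of locally optimal schemes. Two consequences are mesh independent local convergence for the reduced Hartree–Fock model on a bounded domain, and a globally convergent randomized method for the case where the gradient bound, its Lipschitz constant and the gap are known.

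## 1 Introduction

We study iterative methods for the problem

$$
\min_{D\in\mathcal D}F(D),\qquad \mathcal D=\{D=D^T:\ 0\le D\le I,\ \operatorname{Tr}D=k\}, \tag{1}
$$

where $D$ acts in a Euclidean space $\mathcal E$ of large dimension $N$, $k$ is a positive integer and $F$ is convex. The elements of $\mathcal D$ are called density matrices, and their eigenvalues occupations. For $F(D)=\operatorname{Tr}(LD)$, solving (1) means computing the $k$ smallest eigenvalues of $L$ together with their invariant subspace. Nonlinear examples are the reduced Hartree–Fock model [13] and, for $k=1$, the semidefinite least squares problems of low-rank matrix recovery.

In the linear case, a principal attraction of preconditioned subspace iterations such as LOBPCG [8] is *cluster robustness*: close eigenvalues inside the iterated block do not slow them down. Following an earlier result of Bramble, Pasciak and Knyazev [2], Ovtchinnikov [11] established this property in a form that is free of the distances inside a cluster. His device was to estimate sums of Ritz values. For later developments see [17].

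In the nonlinear case the question is more pressing, because the minimization itself creates clusters. A minimizer that is not a projection is always accompanied by a multiple eigenvalue of the gradient of $F$. Such a cluster also has more internal structure than in the linear case. The occupations in it may be tiny or zero, they need not be unique, and $F$ may be arbitrarily flat with respect to them. The linear convergence results known to us either exclude these situations or have constants that degenerate near them (see §2).

The purpose of this paper is to prove that none of this internal structure matters for subspace iterations. A gap between $\lambda_k$ and the first eigenvalue *outside* the block replaces all the usual nondegeneracy assumptions. As in [11], the analysis relies on eigenvalue sums. They measure the quality of the initial subspace, and they keep the unoccupied vectors of the block under control while the operator changes from step to step. The technical part is collected in the appendix.

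## 2 Convex density matrix problems

Let $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. We assume that $F$ is convex and differentiable on the space of all symmetric operators, and denote its gradient by $H(D)$. Let $D_*$ be a minimizer in (1), and put

$$
e(D)=F(D)-F(D_*),\qquad L=H(D_*).
$$

The eigenvalues of $L$ are $\lambda_1\le\dots\le\lambda_N$. Adding a multiple of $\operatorname{Tr}D$ to $F$, we may assume that $\lambda_1>0$. A mass matrix, if present, is absorbed into the scalar product of $\mathcal E$. Optimality of $D_*$ means that, for some orthonormal eigenvectors $u_j$ of $L$,

$$
D_*=\sum_j f_ju_ju_j^T,\qquad f_j=1\ \text{ if }\lambda_j<\lambda_k,\qquad f_j=0\ \text{ if }\lambda_j>\lambda_k \tag{2}
$$

(lemma 2). Thus (1) is an eigenvalue problem whose operator depends on the eigenvectors. The number $\lambda_k$ is called the Fermi level.

In order to cover discretized differential operators, we measure smoothness in the mutually dual norms

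$$
\|E\|_+=\|L^{1/2}EL^{1/2}\|_F,\qquad \|V\|_-=\|L^{-1/2}VL^{-1/2}\|_F .
$$

We assume that for some $\beta>0$ and all symmetric $D$ and $E$

$$
F(D+E)\le F(D)+\langle H(D),E\rangle+\tfrac{\beta}{2}\|E\|_+^2 . \tag{3}
$$

Then $L$ is the same for all minimizers (lemma 1).

**The reduced Hartree–Fock model.** Let $\Omega\subset\mathbb R^3$ be bounded and open, and let $\mathcal E$ be a finite-dimensional subspace of $H^1_0(\Omega)$ with the scalar product of $L^2(\Omega)$. Let $L_0$ represent the form $\|\nabla u\|^2+\|u\|^2$ on $\mathcal E$, and let $\varrho_D(x)=D(x,x)$ be the diagonal of the kernel of $D$. For nuclei with charges $z_l>0$ at the points $x_l$, and $z=\sum z_l$, the energy is, up to a constant,

$$
F(D)=\langle L_0,D\rangle+\int\Big(\frac{z^2}{2}-\sum_l\frac{z_l}{|x-x_l|}\Big)\varrho_D\,dx+\frac12\iint\frac{\varrho_D(x)\varrho_D(y)}{|x-y|}\,dx\,dy. \tag{4}
$$

For electronic structure models, including nonconvex ones, mesh independent linear convergence of preconditioned gradient iterations is proved in [12]. Asymptotic factors for gradient and self-consistent field iterations are found in [3]. Both analyses concern nondegenerate minimizers among projections, so they do not cover fractional occupations.

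**Semidefinite programs.** For $k=1$, linear convergence of low-rank methods is known in the following situations:

- $F$ is strongly convex, at least on matrices of low rank [1, 16];
- $\lambda_1<\lambda_2$, so that the minimizer is unique and has rank one [7];
- strict complementarity and quadratic growth hold [4]; see [5] for the related bundle methods.

Here strict complementarity means that $f_j>0$ whenever $\lambda_j=\lambda_1$. Quadratic growth means that $e(D)$ dominates the squared distance from $D$ to the set of minimizers.

These two properties can fail even for least squares problems, as an example in the style of [14] shows. Let $L$ be diagonal with $\lambda_1=\lambda_2=\lambda_3<\lambda_4$, and let

$$
F(D)=\langle L,D\rangle+D_{11}^2+(D_{22}-D_{13})^2,\qquad k=1. \tag{5}
$$

The only minimizer is $u_3u_3^T$. For small $t>0$, the symmetric matrix with nonzero entries $D_{11}=2t^2$, $D_{22}=D_{13}=t$, $D_{33}=1-t-2t^2$ belongs to $\mathcal D$. Its distance from the minimizer is at least $t$, whereas $e(D)=4t^4$.

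## 3 Preconditioned gradient subspace iterations

Let $K$ be a symmetric preconditioner with

$$
aL^{-1}\le K\le bL^{-1},\qquad a>0,\qquad \kappa=b/a. \tag{6}
$$

The operator $L$ enters only the analysis, and the methods do not use it. The block size $n$, where $k\le n<N$, is assumed to satisfy

$$
0<\xi\le 1-\lambda_k/\Lambda,\qquad \Lambda\equiv\lambda_{n+1}, \tag{7}
$$

for some $\xi$. Both $\lambda_k=\lambda_{k+1}$ and $\lambda_n=\lambda_{n+1}$ are allowed.

The Rayleigh–Ritz method in a subspace $\mathcal X$ now consists in minimizing $F$ over

$$
\mathcal D(\mathcal X)=\{D\in\mathcal D:\ \operatorname{range}D\subset\mathcal X\}.
$$

We call this the *projected problem*. It is convex, and its size does not depend on $N$. The ellipsoid method, for instance, solves it with a number of evaluations that is polynomial in $\dim\mathcal X$ and logarithmic in the accuracy, however degenerate the problem is.

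The first scheme uses a fixed step $\omega>0$. Given a subspace $\mathcal I^i$ of dimension $n$, let $D^i\in\mathcal D(\mathcal I^i)$ solve the projected problem with an error of at most $\eta_i\ge0$ in the value of $F$. Let $r_j^i=H^ix_j^i-\theta_j^ix_j^i$ be the residuals of the Ritz pairs of $H^i=H(D^i)$ in $\mathcal I^i$, and put

$$
\mathcal I^{i+1}=\operatorname{span}\{x_j^i-\omega Kr_j^i\}_{j=1}^n . \tag{8}
$$

For linear $F$ this is the method of [2]. The residuals are not multiplied by the occupations, so unoccupied vectors move as fast as occupied ones. Alternating an optimization of the occupation matrix with a preconditioned update of the orbitals goes back to ensemble density functional theory [9].

The second family of schemes is locally optimal and has no step parameter. It starts with an exact minimizer $D^0$ on $\mathcal D(\mathcal I^0)$, and takes

$$
\mathcal X^i\supset\mathcal I^i+\operatorname{span}\{Kr_j^i\}_{j=1}^n,\qquad D^{i+1}\in\operatorname*{argmin}_{\mathcal D(\mathcal X^i)}F. \tag{9}
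$$

The subspace $\mathcal I^{i+1}$ is spanned by Ritz vectors of $H^{i+1}$ in $\mathcal X^i$ that belong to the $n$ smallest Ritz values. For linear $F$ this is the class considered in [11], which contains block steepest descent, LOBPCG and block Davidson methods. A density functional solver of this type is proposed and tested in [6].

For linear $F$, the asymptotic factor obtained in [11] for the sum of the first $k$ Ritz values is

$$
\Big(\frac{\kappa/\xi-1}{\kappa/\xi+1}\Big)^2, \tag{10}
$$

provided that $\theta_k^0<\lambda_{k+1}$ and $\theta_n^0<\lambda_{n+1}$. Each digit therefore costs $O(\kappa/\xi)$ iterations.

## 4 New convergence estimates

Put

$$
\nu=1+\beta\lambda_k,\qquad \chi=\frac{\kappa\nu}{\xi},\qquad \bar\chi=\frac{\kappa(1+\beta\Lambda)}{\xi},
$$

so that $1\le\chi\le\bar\chi$. We write $\lambda_j(H)$ for the eigenvalues of $H$ and $\lambda_j(H,\mathcal X)$ for its Ritz values in $\mathcal X$, both in increasing order. The quality of an $n$-dimensional subspace is measured by the error in the eigenvalue sum,

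$$
s(\mathcal I)=\sum_{j=1}^n\big(\lambda_j(L,\mathcal I)-\lambda_j\big).
$$

The quantity that contracts under (8) is the distance from the exact eigenvectors to the subspace, weighted by their exact occupations:

$$
m(\mathcal I)=\sum_jf_j\min_{x\in\mathcal I}\|u_j-x\|_{K^{-1}}^2,\qquad \|u\|_A^2\equiv(Au,u).
$$

Our main result is the following.

**Theorem 1.** *Let $F$ be convex and let (3), (6) and (7) hold. Let*

$$
0<\omega\le\frac1{8b\nu},\qquad q=1-\frac{\omega a\xi}{64},
$$

*and assume that, for some $s_0$,*

$$
s(\mathcal I^0)\le s_0\le10^{-11}\lambda_1\bar\chi^{-5},\qquad \eta_i\le2^{-15}\chi^{-1}q^{2i}s_0. \tag{11}
$$

*Then the scheme (8) preserves the dimension of the subspace and, for every minimizer $D_*$ and all $i\ge0$,*

$$
m(\mathcal I^i)\le\frac{q^{2i}s_0}{a\xi},\qquad e(D^i)\le19\chi q^{2i}s_0,\qquad \|H^i-L\|_-^2\le38\beta\chi q^{2i}s_0. \tag{12}
$$

*The largest admissible step gives $q=1-1/(512\chi)$.*

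*Proof.* Let $\bar s=10^{-6}\lambda_1\bar\chi^{-3}$. We prove by induction that $s(\mathcal I^i)\le\bar s$ and that the first inequality in (12) holds. For $i=0$ this follows from (11) and lemma 4(iv).

Suppose that both statements hold up to $i$. By lemmas 5 and 4(iv), $e(D^i)\le18\nu b\,m(\mathcal I^i)+\eta_i$. This gives the second inequality in (12), and lemma 1 gives the third. Since $b\nu/\chi=a\xi$,

$$
\omega\sqrt{8b\beta\lambda_k\eta_i}\le\frac{\omega a\xi}{64}\,q^i\sqrt{\frac{s_0}{a\xi}},
$$

so (23) in lemma 6 yields the first inequality for $i+1$. Finally, summing (24) and using $\sum_l q^{2l}\le64/(\omega a\xi)$, we obtain

$$
s(\mathcal I^{i+1})\le s_0\Big(1+8\cdot38\cdot64\,\chi\,\frac{\kappa\beta\Lambda}{\xi}\Big)\le2\cdot10^4\bar\chi^2s_0\le\bar s.\qquad\square
$$

The selection of Ritz vectors in (9) need not decrease $m$, so the locally optimal schemes require a different argument. From now on $c$ and $C$ denote positive absolute constants.

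**Theorem 2.** *Let $F$ be convex and let (3), (6) and (7) hold. There are $c$ and $C$ such that, if*

$$
s(\mathcal I^0)\le\frac{c\,\lambda_1^2}{\Lambda n^2\bar\chi^{13}}, \tag{13}
$$

*then every scheme of the form (9) satisfies $D^i\in\mathcal D(\mathcal I^i)$ and*

$$
e(D^i)\le C\bar\chi^2\Big(1-\frac{c}{\chi_1}\Big)^is(\mathcal I^0),\qquad \chi_1=\frac\kappa\xi\Big(1+\frac{\kappa\beta\Lambda}{\xi^2}\Big), \tag{14}
$$

*for all $i\ge0$.*

*Proof.* We use the notation of §A.5 and write $s_0=s(\mathcal I^0)$. Lemmas 4 and 5 give $e_0\le9\bar\chi s_0$, so (13) implies $2\beta e_0\le(\gamma/\Lambda)^2$. The definition of $\psi$ gives $\psi_\sigma(L,\mathcal I^0)^2\le2\Lambda s_0$. Hence, by lemmas 7 and 1,

$$
x_0^2\le y_0^2\le4\Lambda s_0+16\beta\Lambda^2e_0\le Cd\bar\chi^2s_0 .
$$

Suppose that the assumptions of lemma 9 hold at the steps $l=0,\dots,i$, and put $\Phi_l=x_l^2+\alpha e_l$. For these $l$ the lemma gives

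$$
\Phi_{l+1}\le\Phi_l-\frac\rho2x_l^2,\qquad (2d+\alpha)e_l\le\Phi_l\le\frac{2d+\alpha}{2d}\,x_l^2 .
$$

Thus $\Phi_{l+1}\le(1-\epsilon)\Phi_l$ with $\epsilon=\rho d/(2d+\alpha)\ge c/\chi_1$, and

$$
e_l\le(1-\epsilon)^l\frac{x_0^2}{2d}\le C\bar\chi^2(1-\epsilon)^ls_0,\qquad l\le i .
$$

Since $\chi_1\le\bar\chi^3$ and $\beta\Lambda\le\bar\chi$, it follows that

$$
y_{i+1}\le y_0+\Lambda\sum_{l\le i}\sqrt{8\beta e_l}\le C\sqrt{\Lambda\bar\chi^9s_0}.
$$

By (13) and $\xi\ge1/\bar\chi$, the right-hand side is at most $\bar\psi$. The same bound covers $y_0$. Therefore the assumptions of lemma 9 hold at step $0$ and pass from step $i$ to step $i+1$. $\square$

For the model (4) all the assumptions on the problem can be verified.

**Corollary 1.** *Consider (4) with fixed $\Omega$, nuclei and $k$, on nested spaces $\mathcal E_1\subset\mathcal E_2\subset\cdots$ whose dimensions tend to infinity. Let $a_0L_0^{-1}\le K\le b_0L_0^{-1}$ on each of them, with fixed $a_0,b_0>0$. Then there are a block size $n$, a step $\omega$ and numbers $s_*>0$, $q_*<1$ and $C_*$, all independent of $l$, with the following property. On each $\mathcal E_l$ of dimension greater than $n$, the schemes (8), with $\eta_i=0$, and (9) satisfy*

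$$
e(D^i)\le C_*q_*^i\,s(\mathcal I^0)\qquad\text{whenever } s(\mathcal I^0)\le s_* .
$$

*Proof.* The Coulomb kernel is positive definite, so $F$ is convex. The classical inequality $\int u(x)^2|x-y|^{-1}dx\le\|\nabla u\|\,\|u\|$ gives

$$
\tfrac12L_0\le H(D)\le\big(1+\tfrac12(z^2+k)\big)L_0,\qquad D\in\mathcal D. \tag{15}
$$

Hence (6) holds with constants independent of $l$.

To verify (3), extend the kernel of a symmetric $E$ by zero. The unitary Fourier transforms satisfy $\hat\varrho_E(p')=(2\pi)^{-3/2}\int\hat E(p,p'-p)\,dp$, and

$$
\int\frac{dp}{(1+|p|^2)(1+|p'-p|^2)}\le\int\frac{dp}{(1+|p|^2)^2}=\pi^2 .
$$

The Cauchy–Schwarz inequality and (15) now give

$$
\|\varrho_E\|_{L^2}^2\le\frac1{8\pi}\|L_0^{1/2}EL_0^{1/2}\|_F^2\le\frac1{2\pi}\|E\|_+^2 .
$$

By the Schur test, the Coulomb operator on $L^2(\Omega)$ has norm at most $2\pi(\operatorname{diam}\Omega)^2$. So (3) holds with $\beta=(\operatorname{diam}\Omega)^2$.

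By (15) and nestedness, each $\lambda_j$ is bounded above uniformly over the spaces of dimension at least $j$. It is bounded below by half the $j$-th Dirichlet eigenvalue of $1-\Delta$, which tends to infinity with $j$. Thus some fixed $n$ gives (7) with $\xi=1/2$, and theorems 1 and 2 apply uniformly in $l$. $\square$

The accuracy that (11) demands of the initial subspace does not depend on the final accuracy. A slow method can therefore supply it, which leads to a global result.

**Theorem 3.** *Let $F$ be convex. Assume that $\|H(D)\|\le\Gamma$ on $\mathcal D$, that $\|H(D)-H(D')\|_F\le\Gamma\|D-D'\|_F$ for all symmetric $D$ and $D'$, and that*

$$
\lambda_{n+1}(H(D_*))-\lambda_k(H(D_*))\ge\delta,
$$

*where $\Gamma\ge\delta>0$ are known. Positivity of $H(D_*)$ is not assumed. Let $0<\varepsilon\le\Gamma/2$ and $0<p\le1/2$. Then a randomized method returns, with probability at least $1-p$, a matrix $D\in\mathcal D$ of rank at most $n$ with $e(D)\le\varepsilon$. It consists of*

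1. *an initial stage with $\operatorname{poly}(n,\Gamma/\delta)\ln(N/p)$ multiplications of a gradient by a block of at most $n$ vectors;*
2. *at most $C(\Gamma/\delta)\ln(\Gamma/\varepsilon)$ steps of (8) with $K=I$.*

*Proof.* After adding $2\Gamma\operatorname{Tr}D$ to $F$ we have $\Gamma I\le L\le3\Gamma I$. Theorem 1 applies with

$$
a=\Gamma,\quad b=3\Gamma,\quad\beta=\frac1\Gamma,\quad\xi=\frac{\delta}{3\Gamma},\quad\omega=\frac1{96\Gamma},\quad s_0=10^{-11}\Gamma\Big(\frac{\delta}{36\Gamma}\Big)^5 .
$$

This gives the second stage. It remains to find $\mathcal I^0$ with $s(\mathcal I^0)\le s_0$, for which we use the standard Frank–Wolfe iteration.

Put $\eta=s_0^2/(16n\Gamma)$ and $t=\eta/(4k\Gamma)$. Start with any orthogonal projection $D_0$ of rank $k$, so that $e(D_0)\le2k\Gamma$. Let $D_{l+1}=(1-t)D_l+tP_l$, where $P_l$ is an orthogonal projection of rank $k$ that minimizes $\langle H(D_l),\cdot\rangle$ on $\mathcal D$ to within $\eta/4$. Since $\|P_l-D_l\|_F^2\le2k$,

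$$
e(D_{l+1})\le(1-t)e(D_l)+t\eta/4+k\Gamma t^2=(1-t)e(D_l)+t\eta/2 .
$$

After $\lceil t^{-1}\ln t^{-1}\rceil$ steps we have $e(D_l)\le\eta$. By lemma 1, applied in the Frobenius norm, $\hat H=H(D_l)$ then satisfies $\|\hat H-L\|_F^2\le2\Gamma\eta$.

Choose $\mathcal I^0$ so that the sum of the Ritz values of $\hat H$ in it is within $s_0/2$ of its minimum. Two orthogonal projections of rank $n$ differ by at most $\sqrt{2n}$ in the Frobenius norm, so

$$
s(\mathcal I^0)\le s_0/2+\sqrt{2n}\,\|\hat H-L\|_F\le s_0 .
$$

Lemma 3 and a union bound provide all the $P_l$ and $\mathcal I^0$ at the stated cost. $\square$

**Remark 1.** *The rate in theorem 1 is optimal for (8) up to an absolute constant.* Take $k=n=1$, $N=3$, a diagonal $L$, and

$$
K=\operatorname{Diag}(a/\lambda_1,\,a/\lambda_2,\,b/\lambda_3),\qquad F(D)=\langle L,D\rangle+\beta\lambda_1\lambda_3D_{13}^2 .
$$

Then (3), (6) and (7) hold with $\xi=1-\lambda_1/\lambda_2$. On the lines spanned by $(1,x,y)^T$, the scheme (8) is a smooth map of $(x,y)$. Its Jacobian at the origin is diagonal, with the entries $1-\omega a\xi$ and $1-\omega b(\nu-\lambda_1/\lambda_3)$. For every $\omega$, one of these has modulus at least $(\chi'-1)/(\chi'+1)$, where $\chi'=\kappa(\nu-\lambda_1/\lambda_3)/\xi$. As $\lambda_3\to\infty$, $\chi'$ tends to $\chi$.

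**Remark 2.** *Condition (7) cannot be dropped.* Suppose that $\lambda_{n+1}=\lambda_k$, and choose $D_*$ as in (2) with equal occupations at the Fermi level. Its rank exceeds $n$, and it is the only minimizer of $\langle L,D\rangle+\frac\beta2\|D-D_*\|_+^2$. Hence $e$ is bounded away from zero on the density matrices of rank at most $n$.

The parameters of the problem play three different roles in these results.

1. The convergence factors are determined by the quality $\kappa$ of the preconditioner, the relative gap $\xi$ and the strength of the nonlinearity, $\beta\lambda_k$ or $\beta\Lambda$.
2. The admissible initial error depends in addition on $\lambda_1$ and $\Lambda$ and, in theorem 2 only, on $n$.
3. The dimension $N$, the distances between neighbouring eigenvalues, the multiplicity of the Fermi level, the smallest nonzero occupation and the growth of $F$ near its minimizers affect neither.

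In comparison with (10), the price of an arbitrary smooth convex nonlinearity in theorem 1 is the factor $1+\beta\lambda_k$ in the number of iterations, apart from an absolute constant. In comparison with [3, 12], fractional and nonunique occupations are admitted. In comparison with [1, 4, 7, 16], no form of strong convexity, quadratic growth or strict complementarity is needed. For example, (5) is covered with $n=3$.

The results have limits. They concern the values of $F$, its gradients and the subspaces. No rate is claimed for $D^i-D_*$, which our assumptions do not control. Convexity is essential to the proofs. The absolute constants are crude, and for linear $F$ they are worse than those in (10). Finally, theorem 2 does not capture any acceleration due to additional vectors in $\mathcal X^i$.

## A Proofs

### A.1 Notation

For a projection $P$ we put $\bar P=I-P$. Scalars are identified with multiples of $I$, and $A_+$ is the positive part of a symmetric $A$. The symbol $\|\cdot\|$ stands for the Euclidean norm or the operator norm. For a matrix or operator $Y$ and $A\ge0$ we write $\|Y\|_A=\|A^{1/2}Y\|_F$. We often use the inequalities

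$$
-\|V\|_-L\le V\le\|V\|_-L,\qquad aK^{-1}\le L\le bK^{-1},\qquad KLK\le bK.
$$

In §§A.3 and A.4, $\mathcal I$ is a subspace of dimension $n$, $P$ is the orthogonal projection onto it, $s=s(\mathcal I)$, $m=m(\mathcal I)$, and

$$
U=D_*^{1/2},\qquad Z=\bar PU,\qquad z_j=\bar Pu_j,\qquad S=\sum_jf_j\big((L-\lambda_j)z_j,z_j\big).
$$

Thus $m$ is the minimum of $\|Y-U\|_{K^{-1}}^2$ over the operators $Y$ with range in $\mathcal I$. Throughout these two sections we assume that

$$
s\le\bar s\equiv10^{-6}\lambda_1\bar\chi^{-3}.
$$

In particular, $s\le10^{-6}\lambda_1\xi^2/\kappa^2$.

### A.2 General auxiliary results

The three lemmas of this section are standard. For estimates like lemma 3, see e.g. [10].

**Lemma 1.** *If $D$ minimizes $F$ on $\mathcal D(\mathcal X)$ and $D'\in\mathcal D(\mathcal X)$, then*

$$
\|H(D')-H(D)\|_-^2\le2\beta\big(F(D')-F(D)\big).
$$

*Moreover, $\langle H(D)-L,D-D_*\rangle\ge\beta^{-1}\|H(D)-L\|_-^2$ for every symmetric $D$.*

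*Proof.* Let $D$ and $D'$ be arbitrary and put $V=H(D')-H(D)$. The function $F-\langle H(D),\cdot\rangle$ attains its global minimum at $D$. Estimating its value at $D'-\beta^{-1}L^{-1}VL^{-1}$ by (3), we get

$$
F(D')\ge F(D)+\langle H(D),D'-D\rangle+\frac1{2\beta}\|V\|_-^2 .
$$

In the first statement the linear term is nonnegative by optimality. The second follows by adding this inequality for the pairs $(D,D_*)$ and $(D_*,D)$. $\square$

**Lemma 2.** *Let $H$ be symmetric and $\theta=\lambda_k(H)$. For $D\in\mathcal D$,*

$$
\langle H,D\rangle-\sum_{j\le k}\lambda_j(H)=\langle(H-\theta)_+,D\rangle+\langle(\theta-H)_+,I-D\rangle. \tag{16}
$$

*If $D$ minimizes $F$ on $\mathcal D(\mathcal X)$ and $H=H(D)$, then $\langle H,D\rangle=\sum_{j\le k}\lambda_j(H,\mathcal X)$. In this case $D$ is the identity on the Ritz vectors with values below $\lambda_k(H,\mathcal X)$ and vanishes on those with values above it.*

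*Proof.* Identity (16) follows from $\operatorname{Tr}D=k$ and $\operatorname{Tr}(\theta-H)_+=\sum_{j\le k}(\theta-\lambda_j(H))$. Both terms on its right are nonnegative, and both vanish for a suitable projection. A minimizer of $F$ on $\mathcal D(\mathcal X)$ also minimizes $\langle H,\cdot\rangle$ there, so it remains to apply (16) to the compression of $H$ to $\mathcal X$. $\square$

**Lemma 3.** *Let $A$ be symmetric with $\|A\|\le\Gamma$, let $0<\zeta\le\Gamma$ and $0<p\le1/2$, and let $Y$ be a standard Gaussian matrix of size $N\times r$, $r<N$. If $l\ge C(\Gamma/\zeta)\ln(N\Gamma/(p\zeta))$, then with probability at least $1-p$ the range $\mathcal Y$ of $(2\Gamma-A)^lY$ satisfies $\lambda_j(A,\mathcal Y)\le\lambda_j(A)+\zeta$ for all $j\le r$.*

*Proof.* Work in an eigenbasis of $M=2\Gamma-A$, whose eigenvalues are $3\Gamma\ge\mu_1\ge\dots\ge\mu_N\ge\Gamma$. Split $Y$ into its first $r$ rows $Y_1$ and the remaining rows $Y_2$. Its range is $\{(x,Tx)\}$ with $T=Y_2Y_1^{-1}$.

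The norm of each row of $Y_1^{-1}$ is distributed as $1/|g|$ with $g$ standard normal. Together with Markov's inequality for $\|Y_2\|_F^2$, this gives $\|T\|\le(2N/p)^3$ with probability at least $1-p$. If $x$ is supported on the first $j$ coordinates and $v=M^l(x,Tx)$, then

$$
\big((M-\mu_j+\zeta)v,v\big)\ge\big(\zeta\mu_j^{2l}-3\Gamma(\mu_j-\zeta)^{2l}\|T\|^2\big)\|x\|^2\ge0 .
$$

The minimax principle completes the proof. $\square$

### A.3 Auxiliary results for the projected problem

A small error in the eigenvalue sum does not force $\mathcal I$ to be close to the span of $u_1,\dots,u_n$, since there may be no gap after $\lambda_n$. It does imply the following.

**Lemma 4.** *For $x\in\mathcal I$ and $y\perp\mathcal I$:*

(i) $\|x\|_L^2\le2\Lambda\|x\|^2$, $\ \|y\|_L^2\ge(\Lambda-s)\|y\|^2\ge(\lambda_k+s)\|y\|^2$, *and* $\frac\xi2\|Z\|_L^2\le S\le\|Z\|_L^2$;

(ii) $|(Lx,y)|\le\sqrt{3s}\,\|x\|\,\|y\|_L$;

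(iii) *$P$ and $\bar P$ have norms at most $\sqrt2$ with respect to both $\|\cdot\|_L$ and $\|\cdot\|_{L^{-1}}$*;

(iv) $am\le\|Z\|_L^2\le\min\{2bm,\ s/\xi\}$.

*Proof.* Let $B=(L-\Lambda)_+$ and $G=(\Lambda-L)_+$. As in (16), $s=s_1+s_2$ with $s_1=\langle B,P\rangle$ and $s_2=\langle G,\bar P\rangle$. Thus $(Bx,x)\le s_1\|x\|^2$ and $(Gy,y)\le s_2\|y\|^2$. This proves (i), because $L=\Lambda+B-G$, $2s\le\xi\Lambda$ and $1-\lambda_k/(\Lambda-s)\ge\xi/2$.

Next, $B\le L$, $G\le\Lambda$ and $\Lambda\|y\|^2\le2\|y\|_L^2$. Hence

$$
|(Lx,y)|\le|(Bx,y)|+|(Gx,y)|\le\big(\sqrt{s_1}+\sqrt{2s_2}\big)\|x\|\,\|y\|_L,
$$

which gives (ii). It follows that $\|x+y\|_L^2\ge(1-3s/\lambda_1)\max\{\|x\|_L^2,\|y\|_L^2\}$. This is (iii) for $\|\cdot\|_L$, and the other norm is obtained by duality.

For (iv), the choice $Y=PU$ gives $am\le\|Z\|_L^2$. For the optimal $Y$ we have $Z=-\bar P(Y-U)$, so $\|Z\|_L^2\le2bm$. Finally, $G\ge\xi\Lambda D_*$ and $B^{1/2}Z=-B^{1/2}PU$, whence

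$$
\|Z\|_L^2\le\Lambda\|Z\|_F^2+\|Z\|_B^2\le s_2/\xi+s_1.\qquad\square
$$

The next lemma is the key step. It says that the block residual, weighted by the occupations of *any* exact solution, points away from that solution. The current occupations do not appear in the estimate, which is why their degeneracy is harmless.

**Lemma 5.** *Let $D$ minimize $F$ on $\mathcal D(\mathcal I)$, and put*

$$
H=H(D),\qquad R=\bar PHP,\qquad v=\|H-L\|_-,\qquad T=\tfrac12S+\beta^{-1}v^2 .
$$

*Then*

$$
e(D)\le9\nu\|Z\|_L^2,\qquad -2\langle RU,Z\rangle\ge T,\qquad \|RU\|_{L^{-1}}^2\le4\nu T. \tag{17}
$$

*Furthermore, every $D'\in\mathcal D(\mathcal I)$ with $F(D')\le F(D)+\bar s$ satisfies*

$$
\|H(D')-L\|_-\le\frac{\xi}{200\kappa}\sqrt{\frac{\lambda_1}{\Lambda}}. \tag{18}
$$

*Proof.* Put $V=H-L$, $\theta=\lambda_k(H,\mathcal I)$ and $w=\langle H,D-D_*\rangle$. By convexity, $e(D)\le w$. We estimate $w$ from both sides.

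By lemma 2, $\langle H-\theta,D\rangle$ is the sum of the negative eigenvalues of $P(H-\theta)P$. Since $0\le D_*\le I$, this sum is at most $\langle H-\theta,PD_*P\rangle$. Expanding $D_*=(PU+Z)(PU+Z)^T$ and using $\operatorname{Tr}D=\operatorname{Tr}D_*$, we obtain

$$
w\le-2\langle RU,Z\rangle-\langle(H-\theta)Z,Z\rangle. \tag{19}
$$

On the other hand, $w=\langle V,D-D_*\rangle+\langle L,D-D_*\rangle$. Apply lemma 1 to the first term. Apply (16) and $I-D\ge\bar P$ to the second. In view of (2), this gives

$$
w\ge\beta^{-1}v^2+\sum_jf_j(\lambda_k-\lambda_j)\|z_j\|^2, \tag{20}
$$

where all the terms are nonnegative.

From $Lu_j=\lambda_ju_j$ and lemma 4(iii) we get

$$
Ru_j=-\bar P(L-\lambda_j)z_j+\bar PVPu_j,\qquad \|VPU\|_{L^{-1}}\le v\|L^{1/2}PU\|\le\sqrt{2\lambda_k}\,v. \tag{21}
$$

In particular, $-\langle RU,Z\rangle=S-\langle VPU,Z\rangle$. Also $\theta\le(1+v)(\lambda_k+s)$, so lemma 4(i) yields

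$$
\theta\|Z\|_F^2\le(1+v)\|Z\|_L^2,\qquad(\theta-\lambda_k)\|Z\|_F^2\le(v+s/\lambda_k)\|Z\|_L^2. \tag{22}
$$

Substitute these facts into (19), and use $\langle HZ,Z\rangle\ge(1-v)\|Z\|_L^2$ and $\|Z\|_L^2\le s/\xi\le10^{-6}\lambda_k$. The result is

$$
w\le2\|Z\|_L^2+2v\|Z\|_L\big(\sqrt{2\lambda_k}+\|Z\|_L\big)\le2\|Z\|_L^2+3\sqrt{\lambda_k}\,v\|Z\|_L .
$$

By (20), $v^2\le\beta w$, so the last term is at most $\frac12w+\frac92\beta\lambda_k\|Z\|_L^2$. Thus $w\le9\nu\|Z\|_L^2$, which proves the first inequality in (17). By lemmas 1 and 4(iv),

$$
\|H(D')-L\|_-^2\le2\beta e(D')\le\frac{20\beta\nu\bar s}{\xi}\le2\cdot10^{-5}\,\frac{\lambda_1}{\Lambda}\,\frac{\xi^2}{\kappa^2}.
$$

This proves (18), and in particular $v\le\xi/200$.

Combining (19), (20) and (22), we now find that

$$
-2\langle RU,Z\rangle\ge\frac{v^2}{\beta}+S+\langle VZ,Z\rangle-(\theta-\lambda_k)\|Z\|_F^2\ge\frac{v^2}{\beta}+S-\Big(2v+\frac s{\lambda_k}\Big)\|Z\|_L^2 .
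$$

The subtracted term is at most $\frac\xi4\|Z\|_L^2\le\frac12S$. This is the second inequality in (17).

If $f_j>0$, the form $L-\lambda_j$ lies between $0$ and $L$ on $\mathcal I^\perp$. The Cauchy–Schwarz inequality for this form and lemma 4(iii) give

$$
\|\bar P(L-\lambda_j)z_j\|_{L^{-1}}^2\le2\big((L-\lambda_j)z_j,z_j\big).
$$

Hence, by (21), $\|RU\|_{L^{-1}}\le\sqrt{2S}+2\sqrt{\lambda_k}\,v\le2\sqrt{\nu T}$. $\square$

### A.4 Auxiliary results related to theorem 1

**Lemma 6.** *In the setting of lemma 5, let $D'\in\mathcal D(\mathcal I)$ satisfy $F(D')\le F(D)+\eta$ with $\eta\le\bar s$. Put $H'=H(D')$, $R'=\bar PH'P$ and $\mathcal I'=(I-\omega KR')\mathcal I$, where $0<\omega\le1/(8b\nu)$. Then $\dim\mathcal I'=n$ and*

$$
\sqrt{m(\mathcal I')}\le\Big(1-\frac{\omega a\xi}{32}\Big)\sqrt m+\omega\sqrt{8b\beta\lambda_k\eta}, \tag{23}
$$

$$
s(\mathcal I')\le s+8\omega b\Lambda\|H'-L\|_-^2. \tag{24}
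$$

*Proof.* Put $V'=H'-L$. For $x\in\mathcal I$, lemma 4 and (18) give

$$
\|R'x\|_{L^{-1}}\le\sqrt2\big(\sqrt{3s}\,\|x\|+\|V'\|_-\|x\|_L\big)\le\frac{\xi\sqrt{\lambda_1}}{50\kappa}\|x\|. \tag{25}
$$

For any $u\in\mathcal E$ we have $R'u=R'Pu$ and $\sqrt{\lambda_1}\|Pu\|\le\sqrt2\|u\|_L$. Therefore

$$
\|\omega KR'u\|_{K^{-1}}\le\frac{\omega a\xi}{32}\|u\|_{K^{-1}}. \tag{26}
$$

So $I-\omega KR'$ is invertible, and $\dim\mathcal I'=n$.

*Proof of (23).* Let $Y$ be optimal in the definition of $m$, and let $E=Y-U$. The operator $(I-\omega KR')Y$ has its range in $\mathcal I'$, and

$$
(I-\omega KR')Y-U=(E-\omega KRU)-\omega KR'E-\omega K(R'-R)U .
$$

We estimate the three terms in $\|\cdot\|_{K^{-1}}$. Since $\bar PE=-Z$, (17) gives

$$
\|E-\omega KRU\|_{K^{-1}}^2=m+2\omega\langle RU,Z\rangle+\omega^2\|RU\|_K^2\le m-\omega T+4\omega^2b\nu T\le m-\frac\omega2T .
$$

By lemma 4, $T\ge a\xi m/4$. Hence the first term has norm at most $(1-\omega a\xi/16)\sqrt m$. The second is bounded by (26). As in (21), the third has norm at most $2\omega\sqrt{b\lambda_k}\,\|H'-H\|_-$, and $\|H'-H\|_-^2\le2\beta\eta$ by lemma 1. Adding the three bounds gives (23).

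*Proof of (24).* Let the columns of $X$ form an orthonormal basis of $\mathcal I$, and let $Q=\omega X^TKR'X$. By (25), $\|Q\|\le\omega b/50<1/5$. So $J=(I-Q)^{-1}$ satisfies $\|J-I\|\le1/4$. The subspace $\mathcal I'$ is the range of $X-W$, where $W=\omega\bar PKR'XJ$. Since $(X-W)^T(X-W)\ge I$, the sum of the Ritz values of $L$ in $\mathcal I'$ is at most $\|X-W\|_L^2$.

Put $r=\|R'X\|_K$ and $t=\|\bar PV'X\|_K$. Using $\bar PLX=R'X-\bar PV'X$ and $\omega b\le1/8$, we obtain

$$
s(\mathcal I')-s\le-2\langle\bar PLX,W\rangle+\|W\|_L^2\le\omega\Big(-\frac32r^2+\frac52rt+\frac{25}{64}r^2\Big)\le2\omega t^2 .
$$

By lemma 4(i) and (iii), $t^2\le4b\Lambda\|V'\|_-^2$. $\square$

### A.5 Auxiliary results related to theorem 2

For (9) we need an error measure that does not increase when the subspace is enlarged and that is stable under changes of the operator. We use a smoothed eigenvalue sum, namely the error in a Riesz mean of order two:

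$$
\psi_t(H,\mathcal X)=\Big(\sum_j\big(t-\lambda_j(H)\big)_+^2-\sum_j\big(t-\lambda_j(H,\mathcal X)\big)_+^2\Big)^{1/2}.
$$

The same functional underlies trace-penalty eigensolvers [15]. Part (iv) of the next lemma plays a role similar to that of the quadratic model estimates in [5], but it requires no gap.

**Lemma 7.** *Let $H>0$ and $t>0$, and let $\Pi$ be the orthogonal projection onto the span of the Ritz vectors of $H$ in $\mathcal X$ with values below $t$. Put*

$$
G=(t-H)_+,\quad B=(H-t)_+,\quad G_{\mathcal X}=\Pi(t-H)\Pi,\quad E=G_{\mathcal X}-G,\quad \psi_t=\psi_t(H,\mathcal X).
$$

*Then:*

(i) $\psi_t^2=\|E\|_F^2+2\langle B,G_{\mathcal X}\rangle$;

(ii) $\|E\|_H^2\le t\psi_t^2$ *and* $\|H^{1/2}EH^{1/2}\|_F\le t\psi_t$;

(iii) *$\psi_t$ is nondecreasing in $t$, and $2h\langle B,\Pi\rangle\le\psi_{t+h}^2$ for $h>0$*;

(iv) *if $H\ge L/2$ and $H'\ge L/2$, then $|\psi_t(H',\mathcal X)-\psi_t(H,\mathcal X)|\le2t\|H'-H\|_-$.*

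*Proof.* Part (i) follows from $\psi_t^2=\|G\|_F^2-\|G_{\mathcal X}\|_F^2$ and $\|G_{\mathcal X}\|_F^2=\langle G-B,G_{\mathcal X}\rangle$.

For (ii), note that $H\le t+B$, $BE=BG_{\mathcal X}$ and $0\le G_{\mathcal X}\le t$. With $M=G_{\mathcal X}^{1/2}BG_{\mathcal X}^{1/2}$ this gives

$$
\|E\|_H^2\le t\|E\|_F^2+t\operatorname{Tr}M,\qquad \operatorname{Tr}(HEHE)\le t^2\|E\|_F^2+\langle M,2tG_{\mathcal X}+M\rangle .
$$

Since $B\le H$, we have $M\le G_{\mathcal X}(t-G_{\mathcal X})$, and therefore $2tG_{\mathcal X}+M\le2t^2$. Both claims now follow from (i).

For (iii), the derivative of $\psi_t^2$ in $t$ is $2(\operatorname{Tr}G-\operatorname{Tr}G_{\mathcal X})$. By the minimax principle it is nonnegative and nondecreasing in $t$. It remains to note that

$$
\langle B,\Pi\rangle=\langle G,\Pi\rangle-\operatorname{Tr}G_{\mathcal X}\le\operatorname{Tr}G-\operatorname{Tr}G_{\mathcal X}.
$$

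For (iv), the function $\psi_t^2$ is continuously differentiable in $H$, with gradient $2E$. If $H\ge L/2$, then (ii) gives $\|E\|_+\le2t\psi_t$. So for every $\epsilon>0$ the derivative of $(\psi_t^2+\epsilon)^{1/2}$ along the segment from $H$ to $H'$ has modulus at most $2t\|H'-H\|_-$. Integrate and let $\epsilon\to0$. $\square$

Define

$$
d=\frac{\xi\Lambda}6,\quad \gamma=\frac d{4n},\quad \sigma=\lambda_k+5d,\quad \bar\psi=\frac{\xi^2\lambda_1}{96n},\quad \rho=\frac\xi{288\kappa},\quad \alpha=\frac{16\beta\Lambda^2}{\rho},
$$

and note that $\bar\psi\le\gamma/4$. At most $n-1$ eigenvalues of $L$ lie in $[\lambda_k+2d,\lambda_k+3d]$. We can therefore fix a point $\tau$ of this interval whose distance from the spectrum of $L$ is at least $2\gamma$. If $\|H-L\|_-\le\gamma/\Lambda$, each of the first $n+1$ eigenvalues moves by at most $\gamma$, and so

$$
\tfrac12L\le H\le2L,\qquad |H-\tau|\ge\gamma,\qquad \lambda_{n+1}(H)\ge\sigma. \tag{27}
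$$

**Lemma 8.** *Let $\dim\mathcal I=n$, $\|H-L\|_-\le\gamma/\Lambda$ and $\psi_\sigma(H,\mathcal I)\le\bar\psi$. Then $\lambda_k(H,\mathcal I)\le\lambda_k+d$. If $\mathcal X$ contains $\mathcal I$ and the preconditioned residuals of the Ritz pairs of $H$ in $\mathcal I$, then*

$$
\psi_\tau(H,\mathcal X)^2\le(1-\rho)\,\psi_\tau(H,\mathcal I)^2 .
$$

*Proof.* We use the notation of lemma 7 for the subspace $\mathcal I$ and $t=\tau$. Let the columns of $X$ be orthonormal Ritz vectors for the Ritz values below $\tau$, and put

$$
\Theta=X^THX,\qquad W=\tau-\Theta,\qquad R=HX-X\Theta,\qquad A=R^TH^{-1}R .
$$

*Step 1: preliminary bounds.* We have $\|E\|\le\gamma/4$. Weyl's inequality for $G$ and $G_{\mathcal I}$, together with (27), gives $W\ge3\gamma/4$ and $\lambda_k(H,\mathcal I)\le\lambda_k+5\gamma/4\le\lambda_k+d$. Further, $R=(B+E)X$. By lemma 7(i) and (iii),

$$
\operatorname{Tr}A\le2\langle B,\Pi\rangle+\frac4{\lambda_1}\|E\|_F^2\le\Big(\frac1d+\frac4{\lambda_1}\Big)\bar\psi^2\le\frac{6\bar\psi^2}{\xi\lambda_1}.
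$$

Hence $\|A\|\le\lambda_1/2$, and $A'=24A/\xi$ satisfies $\|A'\|\le3\gamma/4$.

*Step 2: the residuals control the error.* Let $y$ be orthogonal to the columns of $X$. Then $(Gy,y)=-(Ey,y)\le\frac14(|H-\tau|y,y)$, and so

$$
(|H-\tau|y,y)\le2\big((H-\tau)y,y\big).
$$

Write $y=y_1+y_2$, where $y_1$ is the spectral component of $y$ for the eigenvalues of $H$ below $\tau+d$. Since $\sigma\ge\tau+2d$, we have $y_1=(\sigma-H)_+y'$ with $\|y'\|\le\|y_1\|/d$. By lemma 7(ii) with $t=\sigma$, the distance from $y_1$ to $\mathcal I$ in $\|\cdot\|_H$ satisfies

$$
\operatorname{dist}_H(y_1,\mathcal I)^2\le\frac{\sigma\bar\psi^2}{d^2}\|y_1\|^2\le\frac\sigma d(|H-\tau|y_1,y_1).
$$

Also $\|y_2\|_H^2\le\frac\sigma d(|H-\tau|y_2,y_2)$. As $\sigma/d\le6/\xi$, we conclude that

$$
\operatorname{dist}_H(y,\mathcal I)^2\le\frac{24}\xi\big((H-\tau)y,y\big).
$$

The columns of $R$ are orthogonal to the whole of $\mathcal I$. Thus, for any coefficient vector $w$,

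$$
2|(Rw,y)|\le2(Aw,w)^{1/2}\operatorname{dist}_H(y,\mathcal I)\le(A'w,w)+\big((H-\tau)y,y\big).
$$

Evaluating the form $\tau-H$ on $Xw+y$, we see that $\tau-H\le X(W+A')X^T$. By the minimax principle and step 1,

$$
\psi_\tau(H,\mathcal I)^2\le\|W+A'\|_F^2-\|W\|_F^2\le3\langle W,A'\rangle=\frac{72}\xi\langle W,A\rangle. \tag{28}
$$

*Step 3: the residuals guarantee a decrease.* Here we follow lemmas 16 and 22 of [11]. For any $u$ and $w=X^Tu$,

$$
\|\bar\Pi u\|_H^2=\|u\|_H^2-(\Theta w,w)-2(R^Tu,w)\le\|u\|_H^2+\|\Theta^{-1/2}R^Tu\|^2\le2\|u\|_H^2,
$$

because $\Theta\ge\lambda_1/2\ge\|A\|$. By (6) and (27), $\frac a2H^{-1}\le K\le2bH^{-1}$.

The columns of $Y=X-\frac1{4b}\bar\Pi KR$ lie in $\mathcal X$. They satisfy $Y^TY\ge I$ and

$$
0<Y^THY\le\Theta-\frac1{4b}R^TKR\le\Theta-\frac1{8\kappa}A .
$$

By the minimax principle,

$$
\psi_\tau(H,\mathcal I)^2-\psi_\tau(H,\mathcal X)^2\ge\Big\|W+\frac{A}{8\kappa}\Big\|_F^2-\|W\|_F^2\ge\frac1{4\kappa}\langle W,A\rangle .
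$$

Comparison with (28) completes the proof. $\square$

For the scheme (9) put

$$
e_i=e(D^i),\qquad x_i=\psi_\tau(H^i,\mathcal I^i),\qquad y_i=\psi_\sigma(H^i,\mathcal I^i).
$$

The last lemma shows that a change of the operator can increase these errors only at the expense of a decrease of $F$.

**Lemma 9.** *Assume that $D^i$ minimizes $F$ on $\mathcal D(\mathcal I^i)$, that $2\beta e_i\le(\gamma/\Lambda)^2$ and that $y_i\le\bar\psi$. Then*

$$
e_{i+1}\le e_i\le\frac{x_i^2}{2d},\qquad x_{i+1}^2\le\Big(1-\frac\rho2\Big)x_i^2+\alpha(e_i-e_{i+1}),\qquad y_{i+1}\le y_i+\Lambda\sqrt{8\beta e_i}.
$$

*If also $y_{i+1}\le\bar\psi$, then all three assumptions hold for $i+1$.*

*Proof.* Since $D^i\in\mathcal D(\mathcal X^i)$, we have $h\equiv e_i-e_{i+1}\ge0$. Lemma 1 gives $\|H^{i+1}-H^i\|_-^2\le2\beta h$. It also shows that $H^i$ and $H^{i+1}$ are within $\gamma/\Lambda$ of $L$ in $\|\cdot\|_-$, so both satisfy (27).

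By convexity and lemma 2,

$$
e_i\le\langle H^i,D^i-D_*\rangle\le\sum_{j\le k}\big(\lambda_j(H^i,\mathcal I^i)-\lambda_j(H^i)\big)\le\frac{x_i^2}{2d}.
$$

The last step uses $\tau-\lambda_k(H^i,\mathcal I^i)\ge d$, which follows from lemma 8.

By (27), at most $n$ Ritz values of $H^{i+1}$ in $\mathcal X^i$ lie below $\sigma$. So passing from $\mathcal X^i$ to $\mathcal I^{i+1}$ changes neither $\psi_\tau$ nor $\psi_\sigma$. Lemmas 8 and 7(iv) then give

$$
x_{i+1}\le\Big(1-\frac\rho2\Big)x_i+\Lambda\sqrt{8\beta h},\qquad y_{i+1}\le y_i+\Lambda\sqrt{8\beta h}.
$$

The stated bound for $x_{i+1}^2$ follows from the convexity of the square, and that for $y_{i+1}$ from $h\le e_i$.

Finally, if $y_{i+1}\le\bar\psi$, then lemma 8 gives $\lambda_k(H^{i+1},\mathcal X^i)\le\lambda_k+d<\sigma$. By lemma 2 the range of $D^{i+1}$ lies in $\mathcal I^{i+1}$. Hence $D^{i+1}$ minimizes $F$ on $\mathcal D(\mathcal I^{i+1})$. $\square$
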